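# Scale-free Synchronization under Unknown Input Delays: A Square-root Law for the Rate of Linear Protocols that Contain the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-free protocol must tolerate every input delay up to a bound $\bar\tau$, although many agents may have delays below a much smaller number $\tau$. This paper determines how fast those agents can synchronize. The agents are continuous-time, identical after precompensation, controllable, observable and not exponentially unstable, and their undamped frequencies lie below $2\pi/\bar\tau$. Protocols are linear and time-invariant, may pass internal signals through the agent's own unknown delay, and must synchronize their own states as well. On graphs with normalized spectral gap, the best exponential rate is of order $\tau^{-1/2}$ as $\tau\to0$, and the coefficient is found within a factor $\pi/2$. For chains of integrators of any length, the best rate is $1/\sqrt{\tau\bar\tau}$ up to absolute constants. If the agents have an undamped mode and only one scalar signal per agent is delayed, the rate is $O(\log(1/\tau))$.

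## 1 Introduction

In the synchronization of multi-agent systems, speed competes with tolerance of delay. Olfati-Saber and Murray [4] observed this for single integrators with static coupling. For higher-order agents, Wang et al. [3] handled an unknown delay by low-gain feedback.

Scale-free protocols use no knowledge of the graph or of the number of agents. For unknown non-uniform input delays, such protocols were given by Liu et al. [2] for identical agents and by Nojavanzadeh, Liu, Saberi and Stoorvogel [1] for heterogeneous agents. In [1], precompensators first give all agents a common target model. A collaborative protocol then synchronizes them if $\bar\tau\omega_{\max}<\pi/2$, where $\omega_{\max}$ is the largest undamped frequency of the target.

For a single plant, Middleton and Miller [5] showed that poles at $\pm j\omega$ limit the delay margin of time-invariant control to $2\pi/\omega$. Further upper and lower bounds appear in [6, 7, 8]. These results concern stability on $[0,\bar\tau]$. They do not give the speed that can be attained on a small part of that interval.

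The protocol of [1] has a feature that makes the question of speed interesting. Its coefficients depend on the delay only through $\bar\tau$, yet its equations contain the actual delay, because it reads back its delayed input. Such a protocol could conceivably notice a short delay and speed up, without any adaptation law. We ask how far this can go when the delay may also act on other internal signals.

Let $R(\tau)$ be the best rate for agents with delays at most $\tau$, among protocols that tolerate all delays up to $\bar\tau$. Under the assumptions of Section 2, we prove the following.

- For an explicit constant $\gamma^*>0$ depending on $\bar\tau$ and the eigenvalues of the target,
$$\sqrt{\gamma^*}\le\liminf_{\tau\to0}\sqrt\tau\,R(\tau)\le\limsup_{\tau\to0}\sqrt\tau\,R(\tau)\le\frac\pi2\sqrt{\gamma^*}.$$
The upper bound allows any protocol order and any number of delayed signals. The lower bound is reached by scale-free protocols of fixed order, on the whole range $\bar\tau\omega_{\max}<2\pi$.
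- For chains of integrators, $R(\tau)$ is within absolute constants of $1/\sqrt{\tau\bar\tau}$ for all $0<\tau\le\bar\tau$. The best time constant is thus the geometric mean of the short delay and the tolerated delay.
- For a single-input target with an undamped mode, reading back only the delayed input, as in [1, 2], gives a rate of at most $O(\log(1/\tau))$. For a scalar integrator, one more delayed signal raises this to order $\tau^{-1/2}$.

The factor $\pi/2$ is not closed here. Rates are asymptotic exponents, and no bound on transients is claimed.

### Notations and definitions

We write $j=\sqrt{-1}$ and $\partial=\mathrm d/\mathrm dt$. A weighted directed graph has weights $a_{ik}\ge0$ and Laplacian $L=[\ell_{ik}]$. The set $\mathbb G^N$ consists of the graphs on $N$ nodes that contain a directed spanning tree. For these graphs, $0$ is a simple eigenvalue of $L$ and the other eigenvalues have positive real part.

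A polynomial $D(s,d)$ is *monic* if it equals a power of $s$ plus terms of lower degree in $s$. Initial functions of delay equations are piecewise continuous.

## 2 Problem Formulation

We start from the compensated agents of [1],
$$\dot x_i(t)=Ax_i(t)+Bv_i(t-\tau_i),\qquad y_i(t)=Cx_i(t),\tag{1}$$
with $x_i\in\mathbb R^n$, $v_i\in\mathbb R^m$ and unknown constant delays $\tau_i\in[0,\bar\tau]$. The precompensators of [1] also add a decaying signal to the input. It does not depend on the delays, and we omit it.

**Assumption 1.** The pair $(A,B)$ is controllable and $(C,A)$ is observable. Every eigenvalue $\lambda$ of $A$ has $\operatorname{Re}\lambda\le0$, and those on the imaginary axis satisfy $\bar\tau|\lambda|<2\pi$.

Agent $i$ receives
$$\zeta_i=\sum_ka_{ik}(y_i-y_k),\qquad\hat\zeta_i=\sum_ka_{ik}(\eta_i-\eta_k),$$
where $\eta_k$ is produced by the protocol of agent $k$. Let $(\delta_if)(t)=f(t-\tau_i)$. A *protocol* is a system
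$$\dot\xi_i=A_c(\delta_i)\xi_i+B_c(\delta_i)\begin{pmatrix}\zeta_i\\\hat\zeta_i\end{pmatrix},\quad v_i=C_c(\delta_i)\xi_i+D_c(\delta_i)\begin{pmatrix}\zeta_i\\\hat\zeta_i\end{pmatrix},\quad\eta_i=H_c(\delta_i)\xi_i.\tag{2}$$
Its five real polynomial matrices do not depend on $N$, the graph or the $\tau_i$. The collaborative protocol of [1] has this form.

**Problem 1.** Given $0<\tau\le\bar\tau$ and $\alpha>0$, find a protocol with the following properties for every $N$, every graph in $\mathbb G^N$, all delays in $[0,\bar\tau]$ and all initial functions.

1. All differences $x_i-x_k$ and $\xi_i-\xi_k$ tend to zero.
2. If the nonzero eigenvalues of $L$ have real part at least $1$, then $y_i-y_k=O(e^{-\alpha t})$ for every pair with $\tau_i,\tau_k\le\tau$.

We denote by $R(\tau)$ the supremum of the rates $\alpha$ for which this problem is solvable.

**Remark 1.** The bound $1$ in item 2 normalizes the edge weights. Item 1 is the usual internal stability requirement, and it matters. It excludes a distributed delay realized as $\xi(t)-\xi(t-\tau_i)$ with a non-decaying integrator state $\xi$. Time-varying and nonlinear protocols are also outside the problem.

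We now define $\gamma^*$. For an eigenvalue $\lambda$ of $A$, a number $\gamma>-2\operatorname{Re}\lambda$ and an angle $\theta_0\in(0,2\pi)$, put $q=\operatorname{Re}\lambda+\gamma/2>0$ and
$$\Omega(\theta)=\frac\gamma2\cot\frac\theta2+q\cot\frac{\theta_0-\theta}2+\operatorname{Im}\lambda.\tag{3}$$

**Definition 1.** The pair $(\gamma,\theta_0)$ is *blocking* for $\lambda$ if
$$\bar\tau\,\Omega(\theta)/\theta\ge1\quad\text{for all }\theta\in(\theta_0-2\pi,\theta_0)\setminus\{0\}.\tag{4}$$
Let $\gamma^*(\lambda)$ be the infimum of $\gamma$ over blocking pairs. Let $\gamma^*$ be the minimum of $\gamma^*(\lambda)$ over the eigenvalues of $A$.

Lemma 5 in the Appendix shows that $-2\operatorname{Re}\lambda<\gamma^*(\lambda)<\infty$, and that for real $\lambda$
$$\gamma^*(\lambda)=\max_{0\le\theta\le\pi}\Big[\frac{\theta\sin\theta}{\bar\tau}-\lambda(1-\cos\theta)\Big].\tag{5}$$

**Solvability Condition 1.** *Let Assumption 1 hold, fix $c>0$, and put $\alpha=c/\sqrt\tau$. If $c<\sqrt{\gamma^*}$, Problem 1 is solvable for all sufficiently small $\tau$. If $c>\frac\pi2\sqrt{\gamma^*}$, it is unsolvable for all sufficiently small $\tau$.*

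The two assertions are proved in Theorems 1 and 2.

## 3 Protocol Design

### Architecture of the protocol

The protocol has two modules. The first is a local compensator that contains the delay and replaces the low-gain feedback of [1]. The second is the collaborative observer of [1], with an added coupling gain. The compensator is built from a polynomial of the following kind.

**Definition 2.** A monic polynomial $D(s,d)$ is *$\alpha$-stable* if $D(s,e^{-sh})\ne0$ on both of the sets
$$\{\operatorname{Re}s\ge0,\ 0\le h\le\bar\tau\},\qquad\{\operatorname{Re}s\ge-\alpha,\ 0\le h\le\tau\}.\tag{6}$$

Both the design and the upper bound use the functions
$$\mu_0(d)=j\operatorname{Im}\lambda+q\,\frac{1+e^{j\theta_0}d}{1-e^{j\theta_0}d},\qquad\sigma_0(d)=\mu_0(d)-\frac\gamma2\,\frac{1+d}{1-d}.\tag{7}$$
They satisfy $\sigma_0(0)=\lambda$ and $\sigma_0(e^{-j\theta})=j\Omega(\theta)$.

To see where the square root comes from, take $\lambda=0$ and $\theta_0=\pi$. Then $s=\sigma_0(e^{-sh})$ reads $s\sinh(sh)+\gamma=0$. For small $h$, this equation has roots near $\pm j\sqrt{\gamma/h}$. The design adds damping of the same size.

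### 3.1 Designing the local compensators

**Lemma 1.** *Let Assumption 1 hold, let $\lambda$ be an eigenvalue of $A$, and let $0<c<\sqrt{\gamma^*(\lambda)}$. For all sufficiently small $\tau$ and $\alpha=c/\sqrt\tau$, there is an $\alpha$-stable $D_\lambda$ with $D_\lambda(\lambda,0)=0$. It has degree $6$ in $s$ and at most $2$ in $d$, and it is real if $\lambda$ is real.*

*Proof.* Choose $\gamma$ with $\max\{c^2,-2\operatorname{Re}\lambda\}<\gamma<\gamma^*(\lambda)$. Define $\nu\in(0,1)$ by $c=\nu^2\sqrt\gamma$, and put $\beta=\nu\sqrt{\gamma/\tau}$. Then $\alpha=\nu\beta$ and $\alpha\tau=\nu^3\gamma/\beta$.

**Step 1: two angles at which (4) fails.** Let $E_+$ be the set of $\theta_0$ for which the inequality in (4) holds for all positive $\theta$ in the stated range. Define $E_-$ likewise for negative $\theta$. Both sets are closed in $(0,2\pi)$, and they are disjoint because $\gamma<\gamma^*(\lambda)$. By (3), $E_+$ contains all $\theta_0$ near $0$ and $E_-$ contains all $\theta_0$ near $2\pi$. Since the interval is connected, we can fix a $\theta_0$ in neither set.

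We have $\Omega(\theta)\to\pm\infty$ as $\theta\to0^\pm$. By continuity there are angles $\theta_0-2\pi<\theta_-<0<\theta_+<\theta_0$ with
$$\theta_+-2\pi<\bar\tau\Omega(\theta_+)<\theta_+,\qquad\theta_-<\bar\tau\Omega(\theta_-)<\theta_-+2\pi.\tag{8}$$
For real $\lambda$ and $\theta_0=\pi$, the function $\Omega$ is odd. In that case we may, and do, take $\theta_0=\pi$ and $\theta_-=-\theta_+$.

**Step 2: damping at low frequencies.** Put
$$g(\theta)=\cos\frac{\theta_+-\theta_-}2-\cos\Big(\theta-\frac{\theta_++\theta_-}2\Big).$$
Modulo $2\pi$, $g$ vanishes only at $\theta_\pm$, and $g(0)<0<g(\theta_0)$. With $z=e^{j\theta_0}d$ and $d=e^{-j\theta}$, write $g=g_0+g_1z+\bar g_1\bar z$. For $\rho<1$ close to $1$, define
$$b_0=g_0+2\rho\operatorname{Re}g_1,\qquad b_1=\rho g_0+g_1+\rho^2\bar g_1,$$
$$\mu(d)=j\operatorname{Im}\lambda+q\Big(1+\frac{2b_1}{b_0}\,\frac z{1-\rho z}\Big),\qquad\sigma(d)=\mu(d)-\frac\gamma2\,\frac{1+d}{1-d}.$$
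Then $\sigma(0)=\lambda$. Comparison of Fourier coefficients gives
$$\operatorname{Re}\mu(e^{-j\theta})=\frac q{b_0}\,\frac{1-\rho^2}{|1-\rho z|^2}\,g(\theta).\tag{9}$$
As $\rho\to1$, both $b_0$ and $b_1$ tend to $g(\theta_0)>0$. Hence $\sigma(e^{-j\theta_\pm})\to j\Omega(\theta_\pm)$. Fix $\rho$ so that $b_0>0$ and (8) holds with $\operatorname{Im}\sigma(e^{-j\theta_\pm})$ in place of $\Omega(\theta_\pm)$. We claim that
$$\sigma(e^{-j\omega h})\ne j\omega\quad\text{for }\omega\in\mathbb R,\ h\in[0,\bar\tau],\ e^{-j\omega h}\ne1.\tag{10}$$
Indeed, by (9), equality forces $\omega h\equiv\theta_\pm\pmod{2\pi}$. But then $\omega\bar\tau$ lies in the corresponding open interval in (8). That interval contains $0$, so it also contains $\omega h$, and it contains no number congruent to $\theta_\pm$.

**Step 3: short delays.** By Lemma 4 in the Appendix, we can fix $M>2$ so that
$$\psi(p)=\frac{4(p+1)^2}{(p+2)^2}+\frac{p^2}{p+M}$$
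satisfies $\psi(p)+kp^2\ne0$ for $\operatorname{Re}p\ge-\nu$ and $0\le k\le\nu^2$. Put
$$\epsilon_\beta=\frac\lambda{\psi(\lambda/\beta)}-\lambda,\qquad W(d)=-(1-d)\big(\sigma(d)+\epsilon_\beta\big),\qquad G(s,d)=s(1-d)+\psi(s/\beta)W(d).$$
Then $G(\lambda,0)=0$ and $W(1)=\gamma$. As $\tau\to0$, we have $\epsilon_\beta\to0$, and $W$ converges uniformly on a fixed disc of radius greater than $1$.

Suppose that, along a sequence $\tau\to0$, $G(s,e^{-sh})$ has a zero in the second set in (6). Write $p=s/\beta$ and $d=e^{-sh}$, so that $|d|\le e^{\alpha\tau}$. After passing to a subsequence there are two cases.

- If $p$ converges, then $sh\to0$, and we may assume $\beta^2h/\gamma\to k\in[0,\nu^2]$. In the limit $kp^2+\psi(p)=0$, contrary to the choice of $M$.
- If $p\to\infty$, then $\psi(p)/p\to1$, and the equation becomes $d-1=(1+o(1))W(d)/\beta$. Thus $d\to1$, and then $d=1+(\gamma+o(1))/\beta$. This contradicts $|d|\le e^{\nu^3\gamma/\beta}$.

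So there is no such zero for small $\tau$. The second case also shows that $1-d+W(d)/\beta\ne0$ for $|d|\le e^{\alpha\tau}$. Consider the polynomial
$$P(s,d)=(1-\rho e^{j\theta_0}d)(s+2\beta)^2(s+M\beta)\,G(s,d).$$
It has degree $4$ in $s$ and at most $2$ in $d$. Its coefficient of $s^4$ is $(1-\rho e^{j\theta_0}d)(1-d+W(d)/\beta)$. Hence, for each small $\tau$, there is an $r_0$ such that
$$P(s,d)\ne0\quad\text{for }|s|\ge r_0,\ |d|\le e^{\alpha\tau}.\tag{11}$$

**Step 4: long delays.** We have
$$\frac{\psi(p)}p=\frac1p+\frac2{p+2}+\frac p{(p+2)^2}+\frac p{p+M}.$$
On the imaginary axis, the last three terms are bounded and their sum has positive real part. Therefore $\psi$ has no imaginary zero. Moreover, $\Phi(\omega)=j\omega/\psi(j\omega/\beta)$ satisfies
$$\operatorname{Re}\Phi(\omega)\ge0,\qquad1/|\Phi(\omega)|\le1/|\omega|+O(1/\beta).$$

Suppose that $G(j\omega,d)=0$ with $d=e^{-j\omega h}$ and $h\in[0,\bar\tau]$, along a sequence $\tau\to0$. Then $d\ne1$ and $\Phi(\omega)=\sigma(d)+\epsilon_\beta$. Since $\operatorname{Re}\Phi\ge0$ and $g(0)<0$, equation (9) keeps $d$ away from $1$. So $\sigma(d)$ is bounded, and therefore so is $\omega$. A limit point contradicts (10).

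Thus, for small $\tau$, $P(s,e^{-sh})$ has no imaginary zero for any $h\in[0,\bar\tau]$. At $h=0$ it has no zero in the right half-plane, by Step 3. By (11) and the argument principle, it has none there for any $h\in[0,\bar\tau]$.

**Step 5: roll-off.** Let $r(s)=1+\varepsilon(s+\alpha)$, and let $D_\lambda$ be $r(s)^2P(s,d/r(s))$ divided by its coefficient of $s^6$, which is a nonzero constant. Then $D_\lambda(\lambda,0)=0$. On the sets (6) we have $|r(s)|\ge1$, so (11) excludes zeros with $|s|\ge r_0$. By compactness, a small $\varepsilon>0$ excludes the others. For real $\lambda$, all coefficients are real. ∎

### 3.2 Designing the collaborative protocol

Let $D$ be a real $\alpha$-stable polynomial such that $\det(sI-A)$ divides $D(s,0)$. Define the polynomial $Q$ and the polynomial matrix $T$ by
$$D(s,d)=D(s,0)+d\,Q(s,d),\qquad T(s)=D(s,0)(sI-A)^{-1}B.$$
Choose $\kappa>\alpha$. Choose $F$ and $K$ so that all eigenvalues of $A-FC$ and $A+BK$ have real part less than $-\alpha$. The protocol is
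$$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+B\hat\zeta_{i2}+F(\zeta_i-C\hat x_i),\\\dot\chi_i&=A\chi_i+B\delta_iv_i+\kappa(\hat x_i-\hat\zeta_{i1}),\\D(\partial,\delta_i)w_i&=K\big(\chi_i+T(\partial)w_i\big),\\v_i&=Q(\partial,\delta_i)w_i.\end{aligned}\tag{12}$$
The agents exchange $\eta_{i1}=\chi_i$ and $\eta_{i2}=\delta_iv_i$, which produce $\hat\zeta_{i1}$ and $\hat\zeta_{i2}$.

The state of the third equation consists of the derivatives of $w_i\in\mathbb R^m$ of order less than $\deg_sD$. Both $Q$ and $T$ have degree less than $\deg_sD$ in $s$, so (12) has the form (2).

**Theorem 1.** *Let Assumption 1 hold. For every $D$ as above, protocol (12) solves Problem 1. If $0<c<\sqrt{\gamma^*}$, $\alpha=c/\sqrt\tau$ and $\tau$ is sufficiently small, such a $D$ exists with degree $6n$ in $s$ and at most $2n$ in $d$.*

*Proof.* For existence, multiply the polynomials of Lemma 1 over the eigenvalues of $A$, counted with multiplicity. Use conjugate polynomials for conjugate eigenvalues.

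**Step 1: network errors.** Following [1], put $\bar e_i=\sum_k\ell_{ik}x_k-\hat x_i$ and $e_i=x_i-\chi_i$. Then
$$\dot{\bar e}_i=(A-FC)\bar e_i,\qquad\dot e_i=Ae_i-\kappa f_i,\qquad f_i=\sum_k\ell_{ik}e_k-\bar e_i.$$
These equations contain no delay. The differences $e_i-e_N$ obey a system driven by the $\bar e_i$. Its eigenvalues are $\lambda-\kappa\ell$, where $\lambda$ is an eigenvalue of $A$ and $\ell$ is a nonzero eigenvalue of $L$. Hence $\bar e_i$, $e_i-e_k$ and $f_i$ decay exponentially. Under the hypothesis of item 2 of Problem 1, they decay at a rate greater than $\alpha$.

**Step 2: local loops.** We have $\dot\chi_i=A\chi_i+B\delta_iv_i+\kappa f_i$. Thus $(\chi_i,w_i)$ obeys a retarded system driven by $f_i$. With $d=e^{-s\tau_i}$, its characteristic function is
$$\det\begin{pmatrix}sI-A&-dQB\\-K&DI-KT\end{pmatrix}=\det\begin{pmatrix}sI-A&-DB\\-K&DI\end{pmatrix}=D^m\det(sI-A-BK).$$
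The first equality subtracts the first block column, multiplied on the right by $T$, from the second.

By the spectral criterion for retarded systems recalled in the Appendix, this state decays exponentially whenever $\tau_i\le\bar\tau$. Under the hypothesis of item 2, it is $O(e^{-\alpha t})$ whenever $\tau_i\le\tau$. Both items now follow from $x_i-x_k=(e_i-e_k)+\chi_i-\chi_k$ and $\hat x_i=\sum_k\ell_{ik}x_k-\bar e_i$. ∎

**Remark 2.** Adding $T(\partial)w_i$ to obtain a delay-free variable follows the idea of the modified Smith predictor [9]. Note also that an agent with a long delay does not slow down the others, even if it lies on every path between them.

## 4 Limits on the Rate

Consider two agents with the single edge $a_{21}=1$, and let agent 1 be at rest. For any protocol (2), the state $X=(x_2,\xi_2)$ obeys $\dot X=\mathcal A(\delta_2)X$ for a polynomial matrix $\mathcal A$. The *delay degree* of the protocol is the degree in $d$ of the monic polynomial $\Delta(s,d)=\det(sI-\mathcal A(d))$.

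**Lemma 2.** *Let Assumption 1 hold. If a protocol solves Problem 1 with rate $\alpha'$, then $\Delta$ has a real factor $D$ that is $\alpha$-stable for every $\alpha<\alpha'$ and satisfies $D(\lambda,0)=0$ for every eigenvalue $\lambda$ of $A$.*

*Proof.* Write
$$Y(s,d)=\begin{pmatrix}C&0\end{pmatrix}(sI-\mathcal A(d))^{-1}\begin{pmatrix}I\\0\end{pmatrix}=\frac{E(s,d)}{D(s,d)}$$
in lowest terms. Then $D$ divides $\Delta$ and can be taken monic. Since $D$ and the entries of $E$ have no common factor, they have finitely many common zeros in $\mathbb C^2$.

We have $Y(s,0)=C(sI-A)^{-1}$, so observability gives $D(\lambda,0)=0$. Item 1 of Problem 1 excludes zeros of $\Delta(s,e^{-sh})$, and hence of $D(s,e^{-sh})$, in the first set in (6).

For $h\le\tau$, $Y(s,e^{-sh})x_0$ is the Laplace transform of $y_2$ when $x_2(0)=x_0$ and all other initial data vanish. It is therefore analytic for $\operatorname{Re}s>-\alpha'$. So every zero $s_0$ of $D(s,e^{-sh})$ in that half-plane gives one of the finitely many common zeros.

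By Hurwitz's theorem, such a zero persists nearby when $h$ varies in $[0,\tau]$. Finiteness forces both $s_0$ and $e^{-s_0h}$ to stay constant. Hence $s_0=0$, which has already been excluded. ∎

### 4.1 Protocols of arbitrary delay degree

Middleton and Miller [5] replace the delay by an all-pass function that cancels a pole of the plant. The next proof extends that idea. It uses an analytic curve through $(\lambda,0)$ whose boundary meets the constraints for long and for short delays in turn.

**Theorem 2.** *Under Assumption 1, $\limsup_{\tau\to0}\sqrt\tau\,R(\tau)\le\frac\pi2\sqrt{\gamma^*}$.*

*Proof.* Suppose not. By Lemma 2, there are an eigenvalue $\lambda$, a constant $c>\frac\pi2\sqrt{\gamma^*(\lambda)}$ and a sequence $\tau\to0$ with the following property. For $\alpha=c/\sqrt\tau$, some $\alpha$-stable $D$ satisfies $D(\lambda,0)=0$. Both $D$ and its degree $k$ in $s$ may vary along the sequence.

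Choose a blocking pair $(\gamma',\theta_0)$ and a number $\gamma>\gamma'$ with $\frac\pi2\sqrt\gamma<c$. Use $(\gamma,\theta_0)$ in (3) and (7). Then
$$\frac{\partial\Omega}{\partial\gamma}=\frac{\sin(\theta_0/2)}{2\sin(\theta/2)\sin((\theta_0-\theta)/2)}.\tag{13}$$
Hence there is an $\epsilon>0$ such that, for all $\theta$ in the range of (4),
$$\operatorname{sgn}(\theta)\,\Omega(\theta)\ge\frac{|\theta|}{\bar\tau}+\frac{\epsilon}{\sin((\theta_0-\theta)/2)}.\tag{14}$$

Put $\beta=\frac\pi2\sqrt{\gamma/\tau}$, so that $\beta/\alpha$ is a constant less than $1$. Fix $M\ge1$ so large that
$$\frac1{\sinh^2(\pi M/2)}<\frac{(1-\beta/\alpha)^2}{8(M+4)^4}.\tag{15}$$

**Step 1: the curve.** On the rectangle $\mathcal R=\{-\beta\le\operatorname{Re}p\le0,\ |\operatorname{Im}p|\le M\beta\}$, define
$$\varphi(p)=\frac\gamma{\tau p}\tan^2\frac{\pi p}{2\beta},\qquad d(p)=\frac{\varphi(p)+\gamma/2}{\varphi(p)-\gamma/2}.$$
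The singularities of $d$ at $p=0$ and $p=-\beta$ are removable. We have $\varphi(p)/p=(\tan u/u)^2$ with $u=\pi p/(2\beta)$. Thus $\varphi(p)\to p$ locally uniformly in $\mathbb C$, and $|\varphi(p)|\ge c_M|p|$ on $\mathcal R$ for a constant $c_M>0$.

There is a real $p_*=-\gamma/2+o(1)$ with $d(p_*)=0$. Let $\tilde\mu_0$ be $\mu_0$ with $q$ replaced by $\tilde q=\operatorname{Re}\lambda-p_*=q+o(1)$, and put
$$s(p)=p+\tilde\mu_0(d(p)).$$
Then $(s(p_*),d(p_*))=(\lambda,0)$.

Fix a large $r_1$. For $p\in\mathcal R$ with $|p|\ge r_1$, the value $d(p)$ lies in a small neighbourhood of $1$ on which $\tilde\mu_0$ is uniformly bounded. For $|p|\le r_1$, we have $\varphi'\to1$, and $\varphi$ preserves the imaginary axis. So for small $\tau$, on this part of $\mathcal R$, $|d(p)|\le1$ with equality only for imaginary $p$, and $\operatorname{Re}\tilde\mu_0(d(p))\ge0$.

It follows that $d$ is analytic on $\mathcal R$. So is $s$, except for one pole on the right side. Moreover, $\operatorname{Re}s\ge-\beta-O(1)>-\alpha$ on $\mathcal R$.

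**Step 2: the right side.** Let $p=jy$, away from the pole. Then $\varphi(p)=j\tilde y$, where $\tilde y$ has the sign of $y$ and $|\tilde y|\le|y|$. Write $d(p)=e^{-j\theta}$ with $\theta$ in the range of (4). Then $\tilde y=\frac\gamma2\cot\frac\theta2$, and $s(p)=j\omega$ with
$$\omega=\Omega(\theta)+(y-\tilde y)+(\tilde q-q)\cot\frac{\theta_0-\theta}2.$$
If $|y|\le r_1$, then $y-\tilde y=o(1)$ uniformly. If $|y|\ge r_1$, then $\theta$ is near $0$, and both $\theta$ and $y-\tilde y$ have the sign of $y$. In either case (14) gives $\omega/\theta\ge1/\bar\tau$ for small $\tau$.

Thus $d=e^{-sh}$ with $h=\theta/\omega\in(0,\bar\tau]$. This function $h$ tends to $0$ at the pole.

**Step 3: the other three sides.** Here $|p|\ge\beta$, $s=p+O(1)$ and $d\to1$ uniformly. Put $h=-(\log d)/s$ with the principal logarithm. This agrees with Step 2 at the corners. Since $\log d=(\gamma/\varphi)(1+o(1))$,
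$$\frac h\tau=-\cot^2\frac{\pi p}{2\beta}+o(1).$$
On the left side, the leading term is $\tanh^2(\pi\operatorname{Im}p/(2\beta))\in[0,1]$. On the top and bottom, it is within $\sinh^{-2}(\pi M/2)$ of $1$.

For $z=s/(s+2\alpha)$ and small $\tau$,
$$1-|z|\ge\frac{1-|z|^2}2=\frac{2\alpha(\alpha+\operatorname{Re}s)}{|s+2\alpha|^2}\ge\frac{1-\beta/\alpha}{(M+4)^2}.$$
By (15), $h$ is therefore within $\tau(1-|z|)^2/4$ of the segment $[0,\tau]$. The same holds for $ah$ with $0\le a\le1$. Lemma 3 in the Appendix gives $D(s,e^{-ash})\ne0$.

**Step 4: counting zeros.** On the boundary of $\mathcal R$, consider
$$f_a(p)=\frac{D\big(s(p),e^{-a\,s(p)h(p)}\big)}{(s(p)+2\alpha)^k},\qquad0\le a\le1,$$
with value $1$ at the pole. This family is jointly continuous, and by Steps 2 and 3 it never vanishes.

The function $f_0$ extends analytically to the interior. It has no zeros there, because $\operatorname{Re}s>-\alpha$. So $f_0$ has winding number zero, and so does $f_1$. But $f_1$ extends analytically as $D(s(p),d(p))/(s(p)+2\alpha)^k$, which vanishes at the interior point $p_*$. This contradicts the argument principle. ∎

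### 4.2 Protocols with one delayed signal

Suppose that $m=1$, that $v_i=C_c\xi_i$ with constant $C_c$, and that the delay enters only through $v_i(t-\tau_i)$. This covers the single-input protocols of the type used in [1, 2]. Then $\mathcal A(d)-\mathcal A(0)$ is $d$ times a matrix of rank at most one, so the delay degree is at most one.

**Theorem 3.** *Let Assumption 1 hold, and let $A$ have an eigenvalue $\lambda$ on the imaginary axis. There is a constant $K_0$ such that, for all sufficiently small $\tau$, every solution of Problem 1 with delay degree at most one has $\alpha\le K_0\log(1/\tau)$.*

*Proof.* Otherwise Lemma 2 gives a sequence $\tau\to0$ with $\alpha/\log(1/\tau)\to\infty$, and real $\alpha$-stable polynomials $D$ of degree at most one in $d$ with $D(\lambda,0)=0$. By decreasing $\alpha$, we may assume $\alpha\tau\le1$.

Put $S(s)=D(s,0)/D(s,1)$. This function is analytic for $\operatorname{Re}s\ge-\alpha$, with $S(\lambda)=0$ and $S(\infty)=1$. Also
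$$D(s,d)/D(s,1)=d+S(s)(1-d).\tag{16}$$

**Step 1: three constraints.**

(a) For $|s|=\alpha/2$, Lemma 3 applies to all complex $h$ with $|h|\le\tau/3$. By (16), $1+S(s)(e^x-1)\ne0$ for $|x|\le\alpha\tau/6$. These values of $e^x-1$ cover the disc of radius $\alpha\tau/7$. By the maximum principle, $|S|\le7/(\alpha\tau)$ on $|s|\le\alpha/2$.

(b) For $\omega\ge\omega_0=2\pi/\bar\tau$, the numbers $e^{-j\omega h}$ with $h\in[0,\bar\tau]$ cover the unit circle. By (16), $\operatorname{Re}S(j\omega)\ne1/2$. Since $S(\infty)=1$, we get $\operatorname{Re}S(j\omega_0)>1/2$.

(c) For $0\le a\le\bar\tau/2$, the value of $(1-as)/(1+as)$ at $s=j\omega$ equals $e^{-j\omega h}$ for some $h\in[0,\bar\tau]$. As in [5], continuation in $a$ shows that $D\big(s,\frac{1-as}{1+as}\big)\ne0$ for $\operatorname{Re}s\ge0$. With $q_0=2/\bar\tau$, this says that
$$U(s)=2sS(s)-s+q_0$$
omits $(-\infty,0]$ on the closed right half-plane.

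**Step 2: a polynomial limit.** By (c), $\sqrt U$ has positive real part for $\operatorname{Re}s>0$. The Schwarz–Pick lemma gives
$$|U(s)|\le b\,\frac{|s+1|^4}{(\operatorname{Re}s)^2},\qquad b=\max\{1,U(1)\}.\tag{17}$$

Consider $U(s)/(b(s-3)^4)$ on the half-disc $\{|s-1|\le\alpha/4,\ \operatorname{Re}s\le1\}$. Its modulus is at most $1$ on the diameter, by (17), and is $O(1/\tau)$ on the arc, by (a). On bounded sets, the harmonic measure of the arc is $O(1/\alpha)$. So on bounded subsets of the half-disc the modulus is at most $\exp(O(\log(1/\tau)/\alpha))$, which tends to $1$.

Together with (17), this shows that a subsequence of $U/b$ converges locally uniformly in $\mathbb C$ to an entire function $H$ of polynomial growth. By (17) on the positive real axis, $H$ is a polynomial of degree at most two.

Along a further subsequence, $S/b$ therefore converges locally uniformly to a real polynomial of degree at most one that vanishes at $\lambda$. This limit has the form $c_1s$, so it is imaginary at $j\omega_0$. By (b), $b\to\infty$. Then $H(1)=1$ and $H=2c_1s^2$, so $c_1=1/2$. This is a contradiction unless $\lambda=0$.

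**Step 3: the case $\lambda=0$.** Now $U(s)=bs^2V(s)-s+q_0$, where $V$ is real on the real axis and $V\to1$ locally uniformly. Hurwitz's theorem in the variable $s\sqrt b$ gives a zero $s_0=j\sqrt{q_0/b}\,(1+o(1))$ of $U$. It satisfies
$$bs_0^2=\frac{s_0-q_0}{V(s_0)}=-\frac{q_0}{V(0)}+s_0(1+o(1)).$$
Hence $\operatorname{Im}s_0^2>0$, and so $\operatorname{Re}s_0>0$. This contradicts (c). ∎

## 5 Example: Chains of Integrators

Nilpotent targets satisfy the eigenvalue condition of Assumption 1 for every $\bar\tau$. They are the basic case in which one target admits arbitrarily large delays.

**Corollary 1.** *There are absolute constants $c_-,c_+>0$ such that, for every controllable and observable target with nilpotent $A$,*
$$\frac{c_-}{\sqrt{\tau\bar\tau}}\le R(\tau)\le\frac{c_+}{\sqrt{\tau\bar\tau}}\qquad(0<\tau\le\bar\tau).$$
*If $\tau/\bar\tau$ is below an absolute threshold, one can take $c_-=1.34$ and $c_+=2.12$.*

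*Proof.* By Lemma 2, and by Theorem 1 applied to $D^n$, $R(\tau)$ is the supremum of the $\alpha$ for which some real $\alpha$-stable $D$ vanishes at $(0,0)$. It is thus the same for all these targets. Rescaling time gives $R(\tau)=\mathcal F(\tau/\bar\tau)/\bar\tau$ for one nonincreasing function $\mathcal F$.

By (5), $\bar\tau\gamma^*=\max_{[0,\pi]}\theta\sin\theta=1.8197\ldots$, so Theorems 1 and 2 give the second assertion.

For $h\le\bar\tau$, the function $s+e^{-sh}/\bar\tau$ has no zero in the closed right half-plane, since its first imaginary zero occurs at $h=\pi\bar\tau/2$. By compactness, $\mathcal F(1)>0$. Monotonicity of $\mathcal F$ now gives the first assertion. ∎

For the scalar integrator, the protocol of Theorem 1 has delay degree two. In this case, delay degree one allows at most a logarithmic rate, degree two gives a rate of order $\tau^{-1/2}$, and higher degrees improve the asymptotic coefficient by at most a factor $\pi/2$.

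## 6 Appendix

### 6.1 Zeros of delayed systems

We use the spectral criterion for linear retarded systems with point delays [10]. If all characteristic roots have real part less than $-a$, then the solutions and the fundamental matrix decay at a rate greater than $a$.

**Lemma 3.** *Let $D$ be $\alpha$-stable. Let $\operatorname{Re}s>-\alpha$, $s\ne0$ and $z=s/(s+2\alpha)$. Then $D(s,e^{-sh})\ne0$ for every complex $h$ within distance $\tau(1-|z|)^2/(4|z|)$ of $[0,\tau]$.*

*Proof.* For complex $a$ with $|a|\le1$, put
$$h_a(s)=\frac\tau2+\frac\tau4\Big(\frac az+\bar az\Big).$$
The product $sh_a(s)$ is analytic for $\operatorname{Re}s\ge-\alpha$. It equals $s\tau(1+\operatorname{Re}a)/2$ plus a uniformly bounded function. So $e^{-sh_a(s)}$ is uniformly bounded there. Since $D$ is monic, the zeros of $D(s,e^{-sh_a(s)})$ in this half-plane lie in a fixed disc.

On the line $\operatorname{Re}s=-\alpha$ we have $|z|=1$ and $h_a(s)\in[0,\tau]$, so there are no zeros on that line. For $a=0$ there are none in the half-plane. By the argument principle, there are none for any $a$.

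For fixed $s$, the values $h_a(s)$ fill the ellipse with foci $0$ and $\tau$ and semi-major axis $\frac\tau4(|z|+|z|^{-1})$. This ellipse contains the stated neighbourhood of $[0,\tau]$. ∎

### 6.2 The high-frequency filter

The first term of $\psi$ is derived from the classical Koebe slit map.

**Lemma 4.** *Let $0<\nu<1$. For all large $M$, $\psi(p)+kp^2\ne0$ whenever $\operatorname{Re}p\ge-\nu$ and $0\le k\le\nu^2$.*

*Proof.* The value at $p=0$ is $1$. For $p\ne0$, put $u=p+1$ and $J=(u-1/u)/2$. Then $\operatorname{Re}u>0$, and
$$\frac{\psi(p)+kp^2}{p^2}=\frac1{J^2}+\frac1{p+M}+k.$$

Suppose first that $|u|\ge1$. If $\operatorname{Im}u>0$, then $\operatorname{Re}J\ge0$ and $\operatorname{Im}J>0$, so the right side has negative imaginary part. The case $\operatorname{Im}u<0$ is symmetric. For real $u>1$ the right side is positive.

It remains to treat the compact set $\{|u|\le1,\ \operatorname{Re}u\ge1-\nu\}$. The equation $J^{-2}+k=0$ requires $J$ to be imaginary with $|J|\ge1/\nu>1$. But $\operatorname{Re}J=0$ forces $|u|=1$, and then $|J|\le1$. So $4(p+1)^2/(p+2)^2+kp^2$ is bounded away from zero on this set, uniformly in $k$. The term $p^2/(p+M)$ tends to zero uniformly there as $M\to\infty$. ∎

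### 6.3 The constant $\gamma^*$

**Lemma 5.** *Under Assumption 1, every eigenvalue $\lambda$ of $A$ satisfies $-2\operatorname{Re}\lambda<\gamma^*(\lambda)<\infty$. If $\lambda$ is real, (5) holds.*

*Proof.* The function $\Omega$ is affine in $\gamma$. Its slope (13) has the sign of $\theta$ and has modulus at least $\sin(\theta_0/2)/(2\sin((\theta_0-\theta)/2))$. For large $\gamma$, this contribution dominates $|\theta|/\bar\tau$ and the remaining terms of (3). So blocking pairs exist.

Let $\gamma_0=-2\operatorname{Re}\lambda$, and suppose there are blocking pairs with $\gamma\to\gamma_0$. Then $q\to0$, and we may assume that $\theta_0$ converges. By periodicity, (4) implies
$$\bar\tau\Omega(\theta)\notin(\theta-2\pi,\theta)\quad\text{for }\theta\in(0,2\pi)\setminus\{\theta_0\}.$$
Passing to the limit and using continuity, the same holds on all of $(0,2\pi)$ for $\Omega_0(\theta)=\frac{\gamma_0}2\cot\frac\theta2+\operatorname{Im}\lambda$. If $\gamma_0>0$, this fails at the zero of $\Omega_0$. If $\gamma_0=0$, it fails for some $\theta$ because $\bar\tau|\operatorname{Im}\lambda|<2\pi$. Hence $\gamma^*(\lambda)>\gamma_0$.

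Finally, let $\lambda$ be real and let $(\gamma,\theta_0)$ be blocking. By the symmetry $(\theta,\theta_0)\mapsto(-\theta,2\pi-\theta_0)$, we may assume $\theta_0\ge\pi$. Lowering $\theta_0$ to $\pi$ does not decrease $\Omega$ on $(0,\pi)$, and it makes $\Omega$ odd. So $(\gamma,\pi)$ is blocking too.

For $\theta_0=\pi$ we have $\Omega(\theta)=\gamma/\sin\theta+\lambda\tan(\theta/2)$. Condition (4) then says exactly that $\gamma$ is at least the maximum in (5). That maximum exceeds the value $-2\lambda$ taken at $\theta=\pi$, so the requirement $q>0$ adds nothing. ∎

## References

[1] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free protocol design for output synchronization of heterogeneous multi-agent subject to unknown, non-uniform and arbitrarily large input delays. arXiv:2004.13014, 2020.

[2] Z. Liu, D. Nojavanzadeh, D. Saberi, A. Saberi and A. A. Stoorvogel. Regulated state synchronization for homogeneous networks of non-introspective agents in presence of input delays: a scale-free protocol design. arXiv:2001.02117, 2020.

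[3] X. Wang, A. Saberi, A. A. Stoorvogel, H. F. Grip and T. Yang. Consensus in the network with uniform constant communication delay. *Automatica*, 49(8):2461–2467, 2013.

[4] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control*, 49(9):1520–1533, 2004.

[5] R. H. Middleton and D. E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 52(7):1194–1207, 2007.

[6] P. Ju and H. Zhang. Achievable delay margin using LTI control for plants with unstable complex poles. *Science China Information Sciences*, 61, 2018.

[7] T. Qi, J. Zhu and J. Chen. Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers? *IEEE Trans. Automat. Control*, 62(3):1314–1328, 2017.

[8] A. Ringh, J. Karlsson and A. Lindquist. An analytic interpolation approach to stability margins with emphasis on time delay. arXiv:1912.08734, 2019.

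[9] K. Watanabe and M. Ito. A process-model control for linear systems with delay. *IEEE Trans. Automat. Control*, 26(6):1261–1269, 1981.

[10] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.
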